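# A Short Proof of the Stationarity Theorem for Mixed Variable Mesh Adaptive Direct Search

Claude

*Autonomous unpublished manuscript*

**Abstract** Abramson, Audet, Chrissis and Walston carried the mesh adaptive direct search (MADS) algorithm over to constrained problems with categorical variables. Their main theorem states that a feasible limit of a refining subsequence is Clarke stationary in the continuous variables, provided that the objective is Lipschitz nearby and the refining directions are dense in a nonempty hypertangent cone. The known proof rests on the continuity, with respect to the direction, of a generalized derivative restricted to the feasible set. We give a short proof that does not need this property. A short poll step in a hypertangent direction crosses the interior of the feasible set, and at an interior point the direction can be changed freely. One argument covers both iterates and extended poll endpoints. It also gives the KKT and contingent forms of the theorem, under the original hypotheses of strict differentiability and regularity.

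**Keywords** mesh adaptive direct search, mixed variables, Clarke stationarity, hypertangent cone, mean value inequality

## 1 Introduction

This paper gives a short proof of the main theorem of Abramson, Audet, Chrissis and Walston [1] on the mixed variable MADS (MV-MADS) algorithm. That result appears there as Theorem 10 for limits of iterates, and as Theorem 11 for limits of EXTENDED POLL endpoints. We prove all parts of both, along with the directional result [1, Theorem 8] on which they were based.

A point $x=(x^c,x^d)$ of a mixed variable problem has a continuous part $x^c\in\mathbb R^{n^c}$ and a categorical part $x^d$, taken from a finite set $\Omega^d\subset\mathbb Z^{n^d}$. The problem is

$$\min_{x\in\Omega}f(x),\qquad \Omega=\bigcup_{x^d\in\Omega^d}\big(\Omega^c(x^d)\times\{x^d\}\big),$$

with $f:\Omega\to\mathbb R\cup\{\infty\}$. The algorithm works with the barrier function $f_\Omega$, equal to $f$ on $\Omega$ and to $\infty$ elsewhere. We do not assume that $\Omega$ is closed or that $f$ is defined outside $\Omega$.

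MV-MADS combines two methods of Audet and Dennis, mixed variable pattern search [2] and MADS [3], and has since been developed further in [5]. Its analysis follows [3]. In the notation of Section 3, the proof in [1] has four ingredients at a limit point $\hat w$:

- (a) the inequality $f^\circ(\hat w;u)\ge0$ for hypertangent refining directions $u$;
- (b) Rockafellar's theorem [12] that the Clarke tangent cone $T^{Cl}$ is the closure of the hypertangent cone $T^H$, when the latter is nonempty;
- (c) the formula $f^\circ(\hat w;v)=\lim_{u\to v,\,u\in T^H}f^\circ(\hat w;u)$ for $v\in T^{Cl}$, quoted from [3, Proposition 3.9];
- (d) for the KKT statements, the identity $f^\circ(\hat w;v)=\nabla f(\hat w)^Tv$ on $T^{Cl}$.

The delicate ingredient is (c). Only difference quotients with two feasible ends enter $f^\circ$, so a change of direction changes which quotients are admissible, and the usual Lipschitz estimate does not apply as it stands. Later analyses of constrained direct search continue to quote (c); see [4, 6, 8, 13].

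We change the direction at an interior point of a failed poll step, where all short steps are feasible. This removes (c) and (d), and replaces (a) by a direct argument that applies to limits of hypertangent refining directions as well. Of (b) we need one inclusion, which we prove in a few lines. Clarke stationarity is then obtained from the definitions and the existence of a minimum on a compact interval. The KKT statements use one further textbook fact about unconstrained Lipschitz functions.

The tools are classical. Applying the mean value theorem along a failed poll step is standard for smooth objectives [10, 14]. The one-variable argument below is the usual proof of the mean value inequality for Dini derivatives, a relative of Lebourg's theorem [11]. The passage to the limit follows Clarke [7, Section 2.1]. The contribution here is the observation that these tools, used in the interior of the feasible set, make (c) and (d) unnecessary.

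Section 2 recalls the algorithm, Section 3 gives the proof, and Section 4 comments on its scope.

**Notation.** We write $\operatorname{int}(S)$ and $\operatorname{cl}(S)$ for interior and closure, and $B_\varepsilon(x)$ for the open Euclidean ball with center $x$ and radius $\varepsilon$.

## 2 Mixed Variable MADS (MV-MADS)

At iteration $k$, the algorithm holds an incumbent $x_k\in\Omega$, a mesh size $\Delta_k^m>0$ and a poll size $\Delta_k^p\ge\Delta_k^m$. Along any subsequence, one of these sizes tends to zero exactly when the other does. Trial points are taken from the mesh

$$M_k=\bigcup_i\ \bigcup_{x\in V_k}\big\{x^c+\Delta_k^mD^iz:\ z\in\mathbb N^{|D^i|}\big\}\times\Omega^d .$$

Here $V_k$ is the finite set of earlier trial points and $i$ ranges over the categories. Each $D^i=G^iZ^i$ is a positive spanning matrix, with $G^i$ nonsingular and $Z^i$ integral.

To *poll* about $w\in\Omega$ is to evaluate $f_\Omega$ at the points $(w^c+\Delta_k^md,\,w^d)$, $d\in D_k(w)$. The directions $d$ are nonnegative integer combinations of the mesh directions, and for a fixed constant $C$ they satisfy

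$$0<\Delta_k^m\|d\|\le C\Delta_k^p. \tag{1}$$

**Definition 1** *A point $w\in\Omega$ about which iteration $k$ polls is a minimal frame center if*

$$f_\Omega(w^c+\Delta_k^md,\,w^d)\ge f(w)\quad\text{for all }d\in D_k(w). \tag{2}$$

An iteration looks for a point better than $x_k$ in three steps.

1. The SEARCH step tries finitely many mesh points.
2. The POLL step polls about $x_k$ and tries a finite, user-defined set of discrete neighbors $\mathcal N(x_k)\subset\Omega\cap M_k$.
3. The EXTENDED POLL step starts from each neighbor $y_k$ whose value is close enough to $f(x_k)$. It polls and moves to better points until it either improves on $x_k$ or reaches a minimal frame center $z_k$, the *endpoint*.

If a better point is found, it becomes $x_{k+1}$ and the iteration is *successful*. Otherwise $x_{k+1}=x_k$. Then $\Delta_{k+1}^m=\tau^{r_k}\Delta_k^m$, where $\tau>1$ is rational, the integers $r_k$ are bounded, and $r_k<0$ exactly when the iteration is unsuccessful.

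Thus, at an unsuccessful iteration, $x_k$ and every endpoint $z_k$ are minimal frame centers. The stopping test printed in [1] compares the last frame with $f(x_k)$ rather than $f(z_k)$. We take this as a misprint, since the proof of Theorem 8 there uses (2) for endpoints. The printed test would allow a stop anywhere on a slope lying slightly above $f(x_k)$.

## 3 Convergence Results

The stationarity proof uses only properties (1) and (2) of the algorithm. We first fix the limit point and its cones, then recall the generalized derivatives, and finally prove the theorems.

### 3.1 Preliminaries

**Definition 2** *A refining subsequence is a convergent sequence $\{w_k\}_{k\in K}$, where $w_k$ is a minimal frame center of iteration $k$ and $\lim_{k\in K}\Delta_k^p=0$. A vector $u\ne0$ is a refining direction for it if $d_k/\|d_k\|\to u/\|u\|$ along an infinite subset of $K$, for some $d_k\in D_k(w_k)$. The set $R$ of refining directions is asymptotically dense in a cone $T$ if $T\subseteq\operatorname{cl}(R)$.*

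Refining directions are normalized in [1, 3]. We include their positive multiples so that density in a cone has its literal meaning.

Fix a refining subsequence with limit $\hat w\in\Omega$. Feasibility of the limit is also implicit in [1], where the hypertangent cone is defined only at feasible points. The choices $w_k=x_k$ and $w_k=z_k$ give the points called $\hat x$ and $\hat z$ there.

Since the categorical parts are integer vectors, $w_k^d=\hat w^d$ for all large $k\in K$. Until the end of the proof of Theorem 7, we hold this part fixed, identify points with their continuous parts, and put

$$X=\Omega^c(\hat w^d)\subseteq\mathbb R^{n^c}.$$

All cones, derivatives and notions of stationarity are therefore taken with respect to the continuous variables.

For $u\in R$, set $u_k=\|u\|d_k/\|d_k\|$ and $t_k=\Delta_k^m\|d_k\|/\|u\|>0$. By (1) and (2), along an infinite set of indices we have $w_k\in X$ and

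$$w_k\to\hat w,\qquad t_k\to0,\qquad u_k\to u,\qquad f_\Omega(w_k+t_ku_k)\ge f(w_k). \tag{3}$$

**Definition 3** *The following cones are taken at $\hat w$.*

- *The hypertangent cone $T^H$ consists of the vectors $u$ for which there is a $\delta>0$ such that $y+tB_\delta(u)\subseteq X$ whenever $y\in X\cap B_\delta(\hat w)$ and $0<t<\delta$.*
- *The Clarke tangent cone $T^{Cl}$ consists of the vectors $v$ such that, for all $y_j\to\hat w$ in $X$ and all positive $t_j\to0$, there are $v_j\to v$ with $y_j+t_jv_j\in X$.*
- *The contingent cone $T^{Co}$ consists of the limits of sequences $\mu_j(y_j-\hat w)$, where $\mu_j>0$ and $y_j\to\hat w$ in $X$.*

*The set $\Omega$ is regular at $\hat w$ if $T^{Cl}=T^{Co}$.*

Halving $\delta$ shows that $T^H$ is open, and rescaling $\delta$ shows that it is invariant under multiplication by positive scalars. The next lemma is one inclusion of Rockafellar's theorem [12]. We include the standard argument (compare [7, Theorem 2.4.8]).

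**Lemma 4** *If $T^H\neq\emptyset$, then $T^{Cl}\subseteq\operatorname{cl}(T^H)$.*

*Proof.* Let $v\in T^{Cl}$ and $h\in T^H$. Since $h$ can be scaled to be arbitrarily short, it suffices to show that $v+h\in T^H$. If this fails, there are $y_j\to\hat w$ in $X$, positive $t_j\to0$ and $u_j\to v+h$ with $y_j+t_ju_j\notin X$. Choose $v_j\to v$ with $y_j+t_jv_j\in X$. These points tend to $\hat w$, and $u_j-v_j\to h\in T^H$. Hence

$$y_j+t_ju_j=(y_j+t_jv_j)+t_j(u_j-v_j)\in X$$

for large $j$, a contradiction. ■

### 3.2 The Clarke Calculus in the Continuous Variables

We call $f$ *Lipschitz near* $\hat w$ if, for some $\rho>0$, it is finite and Lipschitz on $X\cap B_\rho(\hat w)$, with constant $\lambda$ say. For $x$ in this set, the generalized derivative used in [1, 3], due to Clarke [7] and Jahn [9], is

$$f^\circ(x;v)=\lim_{\delta\downarrow0}\ \sup\left\{\frac{f(y+tv)-f(y)}{t}:\ y\in X\cap B_\delta(x),\ 0<t<\delta,\ y+tv\in X\right\}. \tag{4}$$

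The generalized gradient is

$$\partial f(x)=\{s:\ s^Te\le f^\circ(x;e)\ \text{for all }e\in\mathbb R^{n^c}\}.$$

As in [1], $f$ is *strictly differentiable* at $\hat w$ if it is Lipschitz near $\hat w$ and $\partial f(\hat w)=\{\nabla f(\hat w)\}$. We will use only the inclusion $\partial f(\hat w)\subseteq\{\nabla f(\hat w)\}$, which also follows at once from the classical definition by difference quotients.

The ball $B_\delta(\hat w)$ is a neighborhood of each of its points. So the supremum in (4) at $\hat w$ bounds $f^\circ(x;v)$ for every $x\in X\cap B_\delta(\hat w)$. Letting $\delta\downarrow0$ gives

$$\limsup_{x\to\hat w,\ x\in X}f^\circ(x;v)\le f^\circ(\hat w;v)\quad\text{for each fixed }v\in\mathbb R^{n^c}. \tag{5}$$

At a point $p\in\operatorname{int}(X)\cap B_\rho(\hat w)$, the feasibility conditions in (4) hold automatically for small $\delta$, so $f^\circ$ and $\partial f$ are Clarke's unconstrained objects. For such $p$ and any $v$, by [7, Proposition 2.1.2],

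$$\text{there is an }s\in\partial f(p)\text{ with }\|s\|\le\lambda\text{ and }s^Tv=f^\circ(p;v). \tag{6}$$

This is the Hahn–Banach theorem for the sublinear function $f^\circ(p;\cdot)$. It is the only result of nonsmooth analysis that we quote without proof.

**Definition 5** *The point $\hat w$ is Clarke stationary if $f^\circ(\hat w;v)\ge0$ for all $v\in T^{Cl}$. It is Clarke KKT stationary if $\nabla f(\hat w)$ exists and $\nabla f(\hat w)^Tv\ge0$ for all $v\in T^{Cl}$, that is, if $-\nabla f(\hat w)$ lies in the polar of $T^{Cl}$. Contingent stationarity and contingent KKT stationarity are defined in the same way with $T^{Co}$.*

### 3.3 Main Results

The first theorem makes no density assumption. Its case $v\in R\cap T^H$ contains [1, Theorem 8].

**Theorem 6** *Let $\hat w\in\Omega$ be the limit of a refining subsequence, let $f$ be Lipschitz near $\hat w$, and let $v\in\operatorname{cl}(R\cap T^H)$. Then $f^\circ(\hat w;v)\ge0$. Moreover, $s^Tv\ge0$ for some $s\in\partial f(\hat w)$.*

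*Proof.* Let $0<\varepsilon<\rho$. Choose $u\in R\cap T^H$ with $\|u-v\|<\varepsilon$, and take sequences as in (3) and $\delta$ as in Definition 3. For large $k$ and $0<t\le t_k$, the point $w_k+tu_k$ lies in the open ball $w_k+tB_\delta(u)\subseteq X$. We can therefore fix $k$ so that $\|u_k-v\|<\varepsilon$, $w_k\in B_\varepsilon(\hat w)$, and

$$w_k+tu_k\in\operatorname{int}(X)\cap B_\varepsilon(\hat w)\quad\text{for }0<t\le t_k .$$

The function $\varphi(t)=f(w_k+tu_k)+\varepsilon t$ is continuous on $[0,t_k]$, and $\varphi(0)<\varphi(t_k)$ by (3). Pick $a\in(0,t_k)$ with $\varphi(a)<\varphi(t_k)$, and let $\theta$ minimize $\varphi$ on $[a,t_k]$. Then $0<\theta<t_k$, so $p_\varepsilon=w_k+\theta u_k$ is interior to $X$. For all small $t>0$ we have $p_\varepsilon+tv\in X\cap B_\varepsilon(\hat w)$ and $\varphi(\theta+t)\ge\varphi(\theta)$, whence

$$f(p_\varepsilon+tv)\ \ge\ f(p_\varepsilon+tu_k)-\lambda\varepsilon t\ \ge\ f(p_\varepsilon)-(1+\lambda)\varepsilon t .$$

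Thus $f^\circ(p_\varepsilon;v)\ge-(1+\lambda)\varepsilon$. Since $p_\varepsilon\to\hat w$ as $\varepsilon\downarrow0$, (5) gives $f^\circ(\hat w;v)\ge0$.

For the second claim, (6) provides $s_\varepsilon\in\partial f(p_\varepsilon)$ with $\|s_\varepsilon\|\le\lambda$ and $s_\varepsilon^Tv\ge-(1+\lambda)\varepsilon$. Let $s$ be a cluster point of $s_\varepsilon$ as $\varepsilon\downarrow0$. Then $s^Tv\ge0$. By (5), $s^Te\le\limsup_{\varepsilon\downarrow0}f^\circ(p_\varepsilon;e)\le f^\circ(\hat w;e)$ for every $e$, so $s\in\partial f(\hat w)$. ■

The main theorem follows. For $\hat w=\hat x$ it is [1, Theorem 10], and for $\hat w=\hat z$ it is [1, Theorem 11]. The additional hypothesis $\hat y\in\mathcal N(\hat x)$ of the latter, where $\hat y=\lim_{k\in K}y_k$, is not needed.

**Theorem 7** *Let $\hat w\in\Omega$ be the limit of a refining subsequence of iterates or of EXTENDED POLL endpoints. Suppose that $T^H\ne\emptyset$ and that the refining directions are asymptotically dense in $T^H$. Then the following hold with respect to the continuous variables.*

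1. *If $f$ is Lipschitz near $\hat w$, then $\hat w$ is Clarke stationary.*
2. *If $f$ is strictly differentiable at $\hat w$, then $\hat w$ is Clarke KKT stationary.*

*If $\Omega$ is also regular at $\hat w$, then $\hat w$ is contingent stationary in case 1 and contingent KKT stationary in case 2.*

*Proof.* Since $T^H$ is open and contained in $\operatorname{cl}(R)$, it is contained in $\operatorname{cl}(R\cap T^H)$. By Lemma 4, so is $T^{Cl}$. Hence Theorem 6 applies to every $v\in T^{Cl}$. Its first claim is statement 1. Its second claim is statement 2, because $s$ must then equal $\nabla f(\hat w)$. Regularity means that $T^{Co}=T^{Cl}$, which gives the last assertion. ■

Two remarks relate this theorem to the rest of the analysis in [1]. Neither is used above.

**Remark 8** The comparison with discrete neighbors [1, Theorem 9] needs no change. Suppose that $x_k\to\hat x\in\Omega$ and $y_k\to\hat y\in\Omega$ along unsuccessful iterations, with $y_k\in\mathcal N(x_k)$. If $f$ is lower semicontinuous at $\hat x$ and upper semicontinuous at $\hat y$, then

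$$f(\hat x)\le\liminf f(x_k)\le\limsup f(y_k)\le f(\hat y).$$

**Remark 9** Here, as in [1], the hypotheses of the main theorem presuppose a refining subsequence. Whether one exists is a separate question. Torczon's lattice argument [14] provides one if the iterates are bounded, $\Delta_k^m$ is bounded above, and all the $G^i$ equal a single matrix $G$.

Indeed, suppose that $\inf_k\Delta_k^m>0$. Then $\Delta_k^m$ takes finitely many values, all integer multiples of some $\eta>0$ because $\tau$ is rational. The continuous parts of all trial points then lie in finitely many translates of $\eta G\mathbb Z^{n^c}$. So there are finitely many distinct iterates and finitely many successes, which forces $\Delta_k^m\to0$, a contradiction. Hence $\inf_k\Delta_k^m=0$. The iterations that lower the mesh size to a new minimum are unsuccessful, and $\Delta_k^m$ and $\Delta_k^p$ tend to zero along them. Any convergent subsequence of their incumbents is refining.

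Existence is asserted in [1] without the last two of these conditions, but some restriction is necessary. Take

$$\Omega=\mathbb R\times\{1,2\},\quad D^1=[1\ \ {-1}],\quad D^2=\sqrt2D^1,\quad f(x)=|x^c-\tfrac23|,$$

with $\mathcal N(x)=\{x\}$, $x_0^c=0$ and $\Delta_0^m=1$. Since $\mathbb Z+\sqrt2\,\mathbb Z$ is dense and omits $\frac23$, there are integers $a_k,b_k$ with $(a_1,b_1)=(1,0)$ and $|a_k+b_k\sqrt2-\frac23|$ strictly decreasing. Let the SEARCH at iteration $k$ evaluate the points with continuous parts $a_{k+2}$ and $a_{k+1}+b_{k+1}\sqrt2$, accept the second, and keep the mesh size. By induction, both points lie on $M_k$. The iterates are bounded and every iteration succeeds in its SEARCH step, so there is no refining subsequence.

## 4 Concluding Remarks

The earlier proof passes to the limit point first and varies the direction there, where feasibility restricts the difference quotients. The proof above varies the direction first, at an interior point, and then passes to the limit with the direction fixed. In this order, the two operations require only the Lipschitz inequality and the definition of an upper limit.

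The algorithm enters only through (3), so the case without categorical variables gives a proof of the corresponding stationarity theorems for MADS [3]. The last inequality in (3) may also be weakened to $f_\Omega(w_k+t_ku_k)\ge f(w_k)-o(t_k)$, since $\varphi(0)<\varphi(t_k)$ still holds for large $k$. Under the same hypotheses on $f$, the cones and the refining directions, Theorems 6 and 7 therefore apply to polls that require a sufficient decrease of order $o(t_k)$.
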